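# A DIRECT CAUCHY PROOF FOR A HYBRID PROJECTION ALGORITHM FOR SPLIT VARIATIONAL INEQUALITIES WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hoang, Nguyen and Nguyen recently introduced an inertial hybrid projection algorithm for split variational inequalities with multiple output sets in real Hilbert spaces. They proved that it converges strongly to the solution nearest the initial point, provided that the operators are inverse strongly monotone, a solution exists, and the parameters obey certain bounds. We give a short and elementary proof of this theorem, for the same algorithm and under the same hypotheses. The positive constant in the denominator of the step size leaves a margin in each cut. Because of this margin, each half-space built by the algorithm contains all sufficiently late iterates, and so the iterates form a Cauchy sequence. Weak compactness, the demiclosedness principle and the Kadec–Klee property are not needed.

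**KEYWORDS:** Hilbert space; Nonexpansive mapping; Split variational inequality; Hybrid projection algorithm; Cauchy sequence

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. It is a standard model in signal processing and image reconstruction [2]. Reich et al. [3] allowed several operators and output sets, while Censor et al. [4] replaced the convex sets with solution sets of variational inequalities.

The split variational inequality problem with multiple output sets (SVI-MOS) combines the two extensions. Write $\mathcal J_N^*=\{0,1,\dots,N\}$ and assume the following.

- **(C1)** For each $i\in\mathcal J_N^*$, $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$. We put $H=H_0$.
- **(C2)** Each $A_i:H_i\to H_i$ is $\alpha_i$-inverse strongly monotone.
- **(C3)** Each $T_i:H\to H_i$ is linear and bounded, and $T_0$ is the identity.
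- **(C4)** The set $\Delta=\bigcap_{i=0}^N T_i^{-1}(\Delta_{A_i})$ is nonempty, where
$$\Delta_{A_i}=\{x\in C_i:\langle A_ix,z-x\rangle\ge0\ \text{ for all } z\in C_i\}.$$

The task is to find a point of $\Delta$. For this purpose Hoang, Nguyen and Nguyen [5] proposed the algorithm ALGO-IMHPA and proved its strong convergence [5, Theorem 3.1].

Their algorithm is a hybrid method in the tradition of Haugazeau [6], Bauschke and Combettes [7], and Nakajo and Takahashi [8]: each step projects the initial point onto the intersection of two half-spaces. The customary analysis extracts a weakly convergent subsequence and shows by demiclosedness that its limit is a solution. It then identifies this limit by weak lower semicontinuity of the norm and recovers strong convergence from the Kadec–Klee property. This is the route of [5]. A concise abstract version is [9, Proposition 2.1], and a closely related inertial algorithm is treated along these lines in [10, Theorem 3.1].

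A simpler argument is known for methods that retain all their earlier cuts, such as the shrinking projection method [11] and the monotone hybrid method [12]. There the sets are nested, and one inequality shows that the iterates are Cauchy; see [12] and [13, Lemma 1.2]. ALGO-IMHPA keeps only two half-spaces, and nothing in its definition makes them nested. We show that the Cauchy argument can nevertheless be applied to it. Our contributions are as follows.

1. We observe that the induction usually employed to show that the half-spaces contain $\Delta$ proves more. Each half-space contains a tail of every bounded sequence whose residuals tend to zero.
2. Applying this to the iterates themselves, we obtain [5, Theorem 3.1] in full without using the weak topology. The only result quoted in the proof is the projection theorem.
3. The same proof shows that the uniform parameter bounds are needed only along one subsequence, provided that the parameters always stay in the ranges given in Remark 3.3.

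The algorithm and the theorem are due to [5]. Claim 2 below condenses the standard estimates used there, and the Cauchy estimate in Claim 3 is borrowed from [12], [13]. The new step is Claim 1 and its application to the iterates, which we have not seen elsewhere.

## 2. Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $I$ is the identity. A mapping $S:H\to H$ is *nonexpansive* if $\|Su-Sv\|\le\|u-v\|$ for all $u,v\in H$. Its set of fixed points is $\operatorname{Fix}(S)$. For $\alpha>0$, a mapping $A:H\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2$ for all $u,v\in H$.

**Lemma 2.1** (projection theorem; see [14, Theorem 3.14]). *Every $x\in H$ has a unique nearest point $P_Cx$ in $C$. A point $y\in C$ equals $P_Cx$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in C$.*

The next two lemmas are standard. We include their proofs for completeness.

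**Lemma 2.2.** *Let $A$ be $\alpha$-inverse strongly monotone and let $0<\varrho\le2\alpha$. Then $S=P_C(I-\varrho A)$ is nonexpansive, and*
$$\operatorname{Fix}(S)=\{u\in C:\langle Au,z-u\rangle\ge0\ \text{ for all } z\in C\}.$$

*Proof.* Adding two instances of Lemma 2.1 gives $\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle$, so $P_C$ is nonexpansive. So is $I-\varrho A$, since
$$\|u-v-\varrho(Au-Av)\|^2\le\|u-v\|^2-\varrho(2\alpha-\varrho)\|Au-Av\|^2.$$
The formula for $\operatorname{Fix}(S)$ is Lemma 2.1 with $x=u-\varrho Au$ and $y=u$. $\square$

**Lemma 2.3.** *If $S:H\to H$ is nonexpansive, then for all $u,v\in H$,*
$$\|u-Su\|^2-2\langle u-Su,u-v\rangle\le\|v-Sv\|\,\big(2\|u-v\|+\|v-Sv\|\big).$$

*Proof.* Square the inequality $\|(u-v)-(u-Su)\|=\|Su-v\|\le\|u-v\|+\|v-Sv\|$ and cancel $\|u-v\|^2$. $\square$

## 3. Main results

Assume (C1)–(C4), and let $I_i$ be the identity of $H_i$. We first recall the algorithm.

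---

**Inertial multistep hybrid projection algorithm (ALGO-IMHPA) [5]**

**Step 0.** Fix $\varrho\in(0,2\min_i\alpha_i)$, real sequences $\{\gamma_n\}$, $\{\zeta_n\}$, $\{\mu_{j,n}\}$ $(1\le j\le p)$, and points $a_{-p},\dots,a_0\in H$. Start with $n=0$.

**Step 1.** Extrapolate:
$$b_n=a_n+\sum_{j=1}^p\mu_{j,n}(a_{n-j+1}-a_{n-j}).\tag{1}$$

**Step 2.** For every $i\in\mathcal J_N^*$, put
$$c_{i,n}=P_{C_i}(I_i-\varrho A_i)(T_ib_n),\qquad r_{i,n}=T_ib_n-c_{i,n},\tag{2}$$
$$\beta_{i,n}=\frac{\zeta_n\|r_{i,n}\|^2}{\|T_i^*r_{i,n}\|^2+\gamma_n},\qquad d_{i,n}=b_n-\beta_{i,n}T_i^*r_{i,n}.\tag{3}$$

**Step 3.** Let $i_n$ maximize $\|d_{i,n}-b_n\|$ over $i\in\mathcal J_N^*$, and put $d_n=d_{i_n,n}$.

**Step 4.** With $\Phi_n=(1-\zeta_n)\beta_{i_n,n}\|r_{i_n,n}\|^2$, form
$$\mathbf U_n=\{z\in H:\|d_n-z\|^2\le\|b_n-z\|^2-\Phi_n\},\tag{4}$$
$$\mathbf V_n=\{z\in H:\langle z-a_n,a_0-a_n\rangle\le0\}.\tag{5}$$

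**Step 5.** Put $a_{n+1}=P_{\mathbf U_n\cap\mathbf V_n}(a_0)$, increase $n$ by one, and return to Step 1.

---

**Theorem 3.1** ([5, Theorem 3.1]). *In addition to (C1)–(C4), assume that*

- **(O1)** *$\sup_n|\mu_{j,n}|<\infty$ for $1\le j\le p$;*
- **(O2)** *$0<\zeta_*\le\zeta_n\le\zeta^*<1$ for all $n$;*
- **(O3)** *$0<\gamma_n\le\gamma^*<\infty$ for all $n$.*

*Then $\{a_n\}$ is well defined and converges strongly to $P_\Delta(a_0)$, the unique point of $\Delta$ nearest to $a_0$.*

*Proof.* Put $S_i=P_{C_i}(I_i-\varrho A_i)$ and $R_i=T_i-S_iT_i$, so that $r_{i,n}=R_ib_n$. By Lemma 2.2, each $R_i$ is Lipschitz continuous, and $\Delta$ is the set of common zeros of the $R_i$. Lemma 2.3 with $u=T_ib_n$ and $v=T_iz$ gives, for all $z\in H$,
$$\varphi_{i,n}(z):=\|r_{i,n}\|^2-2\langle T_i^*r_{i,n},b_n-z\rangle\le\|R_iz\|\,\big(2\|T_i(b_n-z)\|+\|R_iz\|\big).\tag{6}$$

Call a sequence $\{z_k\}\subset H$ an *asymptotic solution* if it is bounded and $\|R_iz_k\|\to0$ for every $i$. Constant sequences in $\Delta$ are examples.

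**Claim 1.** *The iterates are well defined. For each fixed $n$, every asymptotic solution lies eventually in $\mathbf V_n$. In particular, $\Delta\subset\mathbf V_n$.*

We use induction, starting from $\mathbf V_0=H$. Suppose that $a_n$ has been constructed and that the assertion holds for $\mathbf V_n$. Write $\beta=\beta_{i_n,n}$, $r=r_{i_n,n}$ and $g=T_{i_n}^*r$. By (3), $d_n=b_n-\beta g$ and $\beta\|g\|^2=\zeta_n\|r\|^2-\beta\gamma_n$. Hence
$$
\begin{aligned}
\|d_n-z\|^2-\|b_n-z\|^2+\Phi_n&=\beta^2\|g\|^2-2\beta\langle g,b_n-z\rangle+(1-\zeta_n)\beta\|r\|^2\\
&=\beta\,\big(\varphi_{i_n,n}(z)-\beta\gamma_n\big).
\end{aligned}
$$
Thus either $\beta=0$ and $\mathbf U_n=H$, or
$$\mathbf U_n=\{z\in H:\varphi_{i_n,n}(z)\le\beta\gamma_n\}\quad\text{with}\quad\beta\gamma_n>0.\tag{7}$$
With $n$ fixed, the right side of (6) tends to $0$ along any asymptotic solution. In both cases, therefore, every asymptotic solution lies eventually in $\mathbf U_n$, and hence in $\mathbf U_n\cap\mathbf V_n$.

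Taking constant sequences, we see that the closed convex set $\mathbf U_n\cap\mathbf V_n$ contains $\Delta\ne\emptyset$. So $a_{n+1}$ exists, and Lemma 2.1 gives $\mathbf U_n\cap\mathbf V_n\subset\mathbf V_{n+1}$. This completes the induction.

**Claim 2.** *The sequence $\{a_n\}$ is itself an asymptotic solution.*

Expanding $\|(z-a_n)-(a_0-a_n)\|^2$ and using (5), we get
$$\|z-a_n\|^2\le\|z-a_0\|^2-\|a_n-a_0\|^2\qquad(z\in\mathbf V_n).\tag{8}$$
Fix $s\in\Delta$. The choice $z=s$ shows that $\{a_n\}$ is bounded. The choice $z=a_{n+1}$ then shows that $\|a_n-a_0\|$ is nondecreasing with a finite limit $l$, and that $a_{n+1}-a_n\to0$.

By (1) and (O1), $b_n-a_n\to0$. Since $a_{n+1}\in\mathbf U_n$ and $\Phi_n\ge0$, we have $\|d_n-a_{n+1}\|\le\|b_n-a_{n+1}\|$. Consequently $\|b_n-d_n\|\le2\|b_n-a_{n+1}\|\to0$.

As $\{b_n\}$ is bounded and each $R_i$ is Lipschitz, there is $M$ with $\|T_i^*r_{i,n}\|\le M$ for all $i$ and $n$. By (6), $\varphi_{i,n}(s)\le0$. Multiplying this by $\beta_{i,n}$ and using (O2), (O3) and the choice of $i_n$, we obtain
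$$\frac{\zeta_*\|r_{i,n}\|^4}{M^2+\gamma^*}\le\beta_{i,n}\|r_{i,n}\|^2\le2\langle b_n-d_{i,n},b_n-s\rangle\le2\|b_n-d_n\|\,\|b_n-s\|\to0.$$
Thus $R_ib_n=r_{i,n}\to0$. Since $R_i$ is Lipschitz and $b_n-a_n\to0$, also $R_ia_n\to0$.

**Claim 3.** *The sequence $\{a_n\}$ converges strongly to $P_\Delta(a_0)$.*

Put $\delta_n=(l^2-\|a_n-a_0\|^2)^{1/2}$, so that $\delta_n\to0$. Given $m$ and $n$, Claims 1 and 2 provide an index $k$ with $a_k\in\mathbf V_m\cap\mathbf V_n$. Since $\|a_k-a_0\|\le l$, inequality (8) yields
$$\|a_m-a_n\|\le\|a_k-a_m\|+\|a_k-a_n\|\le\delta_m+\delta_n.$$
So $\{a_n\}$ is Cauchy. Its limit $a_*$ satisfies $R_ia_*=\lim_nR_ia_n=0$ for all $i$, that is, $a_*\in\Delta$. Letting $n\to\infty$ in (8) gives
$$\|z-a_*\|^2+\|a_*-a_0\|^2\le\|z-a_0\|^2\qquad(z\in\Delta).$$
Hence $a_*$ is the unique point of $\Delta$ nearest to $a_0$. $\square$

**Remark 3.2.** Besides preventing division by zero in (3), the positivity of $\gamma_n$ supplies the margin in (7). This margin replaces the weak-convergence part of the proof in [5]. It may tend to zero as $n\to\infty$, because $n$ is held fixed in Claim 1. The proof also needs no prior verification that $\Delta$ is closed and convex, since it produces the nearest point directly.

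**Remark 3.3.** Under (C1)–(C4), the conclusion of Theorem 3.1 holds with weaker conditions on the parameters. It suffices that:

- $0<\varrho\le2\min_i\alpha_i$;
- $0<\zeta_n\le1$ and $\gamma_n>0$ for all $n$;
- $\mu_{1,n},\dots,\mu_{p,n}$, $\gamma_n$ and $1/\zeta_n$ are bounded as $n$ runs through one infinite set $K$.

Indeed, Claim 1 and the proof of Claim 2 up to $a_{n+1}-a_n\to0$ use no uniform bound on the parameters. The rest of Claim 2, read for $n\in K$, shows that $\{a_n\}_{n\in K}$ is an asymptotic solution. In Claim 3 we choose $k\in K$ and compute $R_ia_*$ as a limit along $K$.

**Remark 3.4.** The proof uses the mappings $S_i$ only through their nonexpansiveness and their fixed point sets. Theorem 3.1 therefore holds with $c_{i,n}=S_i(T_ib_n)$ for arbitrary nonexpansive mappings $S_i:H_i\to H_i$, provided that $\Delta:=\bigcap_iT_i^{-1}(\operatorname{Fix}(S_i))$ is nonempty. The choice $S_i=P_{C_i}$ gives the split feasibility problem with multiple output sets. The choice $S_i=B_iP_{C_i}$, with $B_i:C_i\to C_i$ nonexpansive, gives the corresponding split common fixed point problem.

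## 4. Conclusion

We have reproved the strong convergence theorem of [5], under its original hypotheses, by showing directly that the iterates are Cauchy. The proof rests on one observation: each half-space of the algorithm contains a tail of every asymptotic solution, and the iterates form such a sequence. It would be natural to examine which other hybrid methods have cuts with a similar margin.
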